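# The least rank of ellipsoidal data in complex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the ranks of the positive semidefinite hermitian matrices $Q^i$ can be lowered, by adding variables and terms, in the following case of the problem of Mahajan and Vartak:

$$\begin{aligned}&\text{minimize}\quad \operatorname{Re}p^Hz+\sum_{i=1}^r (z^HQ^iz)^{1/2}\\ &\text{subject to}\quad Az-b+m\in S\ \text{ for some } m\in M,\quad z\in T .\end{aligned}$$

Let $b$ depend affinely on $\beta\in\mathbb C^n$, where $2^j<n\le 2^{j+1}$ and $j\ge0$. The optimal value can be made equal to the Euclidean norm of $\beta$ for all $\beta$, with all ranks at most $\rho$, if and only if $\rho\ge 2^j+1$. If $p=0$ is required, the condition becomes $\rho\ge n$. The lower bounds hold for any finite number of variables and terms, all polyhedral cones $S,T$, and all compact convex sets $M$.

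## Introduction

Mahajan and Vartak [9] proved duality theorems for complex programs with the support function of a compact convex set $K$ in the objective and a second such set $M$ in the constraints. One of their special cases is that of Mond [10], where $K$ is a finite sum of hermitian ellipsoids. We ask how far this case can be simplified when the rest of the objective is linear. Can the ellipsoids be replaced by discs, or by other ellipsoids of low rank, and does the freedom to choose $M$ help?

Theorems 3 and 4 give the exact answer. The class of optimal value functions grows precisely when the permitted rank passes a power of two, and no choice of $M$ lowers the rank needed for a Euclidean norm. Without a linear term, the class grows at every rank. Geometrically, for $N\ge2$, the ball of $\mathbb R^N$ is a linear image of a set defined by finitely many linear inequalities and $d$-dimensional ball constraints if and only if $\lceil\log_2d\rceil\ge\lceil\log_2N\rceil$.

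This contrasts with second-order cone programming. There every ball can be built from three-dimensional cones, as in Ben-Tal and Nemirovski [2], and so can every convex semialgebraic body with Nash-smooth, positively curved boundary (Scheiderer [14]). In the present problem the ellipsoids of the dual have fixed size. The lower bounds on block size of Fawzi [5], Averkov [1] and Saunderson [13] rest on facial structure and do not separate balls of different dimensions. We know of no earlier bound of the present kind.

Our lower bounds use theorems of Springer, Cassels and Pfister on sums of squares. Wood [15] found the same power-of-two obstruction for polynomial maps between spheres. Our construction factorizes a slack function, in the manner of Gouveia, Parrilo and Thomas [6], through Hopf maps built from Pfister's rational product formulas [11]. Its main step is to cancel the denominators of those formulas with positive multipliers. We give no estimate for the number of terms it uses.

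## Notations and terminology

The Euclidean norm is written $|\cdot|$, the real inner product is written with a dot, and $\top$ and $H$ denote transpose and conjugate transpose. For a cone $C$, put $C^*=\{v\mid v\cdot w\ge0\text{ for all }w\in C\}$. Polyhedral cones in complex space are generated with real nonnegative coefficients, as in [9].

PROBLEM P:

$$\begin{aligned}&\text{minimize}\quad \operatorname{Re}p^Hz+\sum_{i=1}^r (z^HQ^iz)^{1/2}\\ &\text{subject to}\quad Az-b^0-B\beta+m\in S\ \text{ for some } m\in M,\quad z\in T .\end{aligned}$$

Here $S,T$ are polyhedral cones, $M$ is nonempty, compact and convex, and the $Q^i$ are positive semidefinite hermitian. This is the primal problem of [9] with $f=p^Hz$ and with $K$ given by formula (15) there. We denote its optimal value by $\varphi(\beta)$, for $\beta\in\mathbb C^n$, and call $\max_i\operatorname{rank}Q^i$ its *rank*.

We also use a real problem with parameter $\beta\in\mathbb R^N$.

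PROBLEM R:

$$\text{minimize}\quad c\cdot z+\sum_{i=1}^r|A_iz|\qquad\text{subject to}\quad Lz-B\beta\in C .$$

Here $C$ is a polyhedral cone. The problem has *type $d$* if each $A_i$ maps into $\mathbb R^d$.

Problem P of rank at most $\rho$, with $M=\{0\}$ and $b^0=0$, is a Problem R of type $2\rho$ with $N=2n$. In this correspondence $c=0$ if $p=0$.

Conversely, every Problem R of type $2\rho$ with $N=2n$ is such a Problem P. Take for $T$ the real vectors. Split $A_i$ into blocks $A_i',A_i''$ of $\rho$ rows, and put $Q^i=(A_i'+\mathrm iA_i'')^H(A_i'+\mathrm iA_i'')$. Write the right-hand side as the real part of a complex-linear function of $\beta$, and let $S$ consist of the vectors with real part in $C$.

A *set of type $d$* is a set

$$Y=\{y\in\mathbb R^s\mid |A_iy|\le1\ (1\le i\le r),\ \ \ell_k(y)\ge0\ (1\le k\le r')\},$$

where the $A_i$ are linear maps into $\mathbb R^d$ and the $\ell_k$ are affine. It is *homogeneous* if the $\ell_k$ are linear.

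## Preliminary results

We need three classical results.

RESULT 1 (Springer; [8, Chapter VII]). In characteristic zero, a quadratic form with no nontrivial zero over a field has none over any extension of odd degree.

RESULT 2 (Cassels [3]). The polynomial $X_1^2+\dots+X_N^2$ is not a sum of fewer than $N$ squares in $\mathbb R(X_1,\dots,X_N)$.

RESULT 3 (Pfister [11]; [8, Chapter XI]). Let $E_0$ be a subfield of $\mathbb R$ and let $2^j<N\le2^{j+1}$. In the field of fractions of $E_0[t_2,\dots,t_N]/(1+t_2^2+\dots+t_N^2)$, the element $-1$ is not a sum of fewer than $2^j$ squares.

LEMMA 1. *If Problem R has a finite value, this value is the attained maximum of $\beta\cdot B^\top v$ subject to*

$$L^\top v=c+\sum_iA_i^\top w_i,\qquad v\in C^*,\qquad |w_i|\le1. \tag{1}$$

*These constraints define a set of the same type as the problem, which is homogeneous if $c=0$.*

Proof. Write $|A_iz|$ as the maximum of $w_i\cdot A_iz$ over $|w_i|\le1$. Since the $w_i$ range over a compact set, the infimum and maximum may be exchanged [12, Corollary 37.3.2]. The outer maximum is attained by upper semicontinuity. Apply linear programming duality at a maximizing $(w_i)$. ∎

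LEMMA 2. *Let $E\subset\mathbb R$ be a field. Consider the optimization of a linear form subject to finitely many constraints $g_i(y)=|A_iy|^2+\ell_i(y)\le0$, with $\ell_i$ affine and all data in $E$. Suppose that the optimal value is attained and belongs to $E$. Then there are an index set $J$, an extension $F\subset\mathbb R$ of $E$ of odd degree, and a point $y^*$ with coordinates in $F$, such that:*

*(a) $g_i(y^*)=0$ for $i\in J$, and $y^*$ is optimal, with the same value, for the problem having only the constraints in $J$;*

*(b) the affine hull of the original optimal set is $y^*+\Delta$, where $\Delta$ is the common kernel of the $A_i$ and the linear parts of the $\ell_i$, $i\in J$.*

Proof. Take $y^0$ in the relative interior of the optimal set, and let $J$ index the constraints active there. Discard the others. By convexity $y^0$ remains optimal. The new optimal set $O$ agrees with the old one near $y^0$. So it has the same affine hull, and $y^0$ is in its relative interior.

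If $\delta\in\Delta$, both $y^0\pm\delta$ are feasible, and hence optimal. Conversely, if $y^0\pm\delta\in O$, then for $i\in J$

$$0\ge g_i(y^0+\delta)+g_i(y^0-\delta)=2|A_i\delta|^2 .$$

Thus $A_i\delta=0$, and the two inequalities force the linear part of $\ell_i$ to vanish at $\delta$. Therefore $O=y^0+\Delta$.

Let $y^*$ be the point of $O$ in $\Delta^\perp$. It is the only real solution of a polynomial system over $E$, namely: $g_i(y)=0$ for $i\in J$, $y\in\Delta^\perp$, and the objective equals the optimal value. By Tarski's transfer principle, this system has a solution in the real closure of $E$ inside $\mathbb R$. So $F=E(y^*)$ is finite over $E$.

An $E$-embedding of $F$ in $\mathbb R$ carries $y^*$ to a real solution, and so is the identity. The nonreal $E$-embeddings in $\mathbb C$ occur in conjugate pairs. Hence $[F:E]$ is odd. ∎

## Lower bounds

THEOREM 1. *Let $2^j<N\le2^{j+1}$, let $Y$ be a set of type $d$, and let $\pi$ be a linear map into $\mathbb R^N$. Suppose that*

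$$\max\{\beta\cdot\pi y\mid y\in Y\}=|\beta|, \tag{2}$$

*the maximum being attained, for all $\beta$ in some nonempty open set. Then*

*(i) $d\ge2^j+1$;*

*(ii) $d\ge N$ if $Y$ is homogeneous.*

Proof. Let $E_0$ be the countable field generated by the data of $Y$ and $\pi$. Choose $\beta$ in the open set with coordinates algebraically independent over $E_0$, and put $x=\beta/|\beta|$.

If $y$ is a maximizer in (2), then $|\beta'|-\beta'\cdot\pi y$ has a local minimum at $\beta'=\beta$. Differentiating, we find that every maximizer satisfies

$$\pi y=x. \tag{3}$$

(i) Apply Lemma 2 over $E=E_0(x)$ to the maximization of $x\cdot\pi y$ on $Y$, whose value is $1$. By (3) and part (b) of the lemma, $\pi y^*=x$ and $\pi$ vanishes on $\Delta$. The maps defining $\Delta$ have coefficients in $E_0$. So each coordinate of $\pi$ is an $E_0$-linear combination of their coordinates.

At $y^*$, the linear parts of the linear constraints in $J$ take values in $E_0$. The ball constraints in $J$ give vectors $u_i=A_iy^*\in F^d$ with $u_i\cdot u_i=1$. Consequently

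$$x_1\ \text{ is an $E_0$-linear combination of $1$ and the coordinates of the } u_i. \tag{4}$$

Put $t_k=x_k/x_1=\beta_k/\beta_1$ for $2\le k\le N$, and $D=1+t_2^2+\dots+t_N^2$. The $t_k$ are algebraically independent over $E_0$, the polynomial $D$ is irreducible, and

$$E=E_0(t_2,\dots,t_N)(\sqrt D),\qquad x_1^2=1/D .$$

The $D$-adic valuation ramifies in this quadratic extension. We obtain a discrete valuation of $E$, trivial on $E_0$, at which $x_1$ has a pole. Its residue field $\kappa$ is the field of Result 3.

The sum of (ramification index) $\times$ (residue degree) over the extensions of this valuation to $F$ is the odd number $[F:E]$. Hence some extension $\nu$ has a residue field $\kappa'$ of odd degree over $\kappa$.

Suppose that $d\le2^j$. By Result 3, the sum of $d$ squares has no nontrivial zero over $\kappa$. By Result 1, it has none over $\kappa'$.

If a coordinate of some $u_i$ had negative valuation, we could divide $u_i\cdot u_i=1$ by the square of a coordinate of least valuation. Reduction would then give a nontrivial zero over $\kappa'$. So all these coordinates have nonnegative valuation. By (4), $\nu(x_1)\ge0$, a contradiction.

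(ii) Work over $E=E_0(\beta)$, and consider the problem

$$\text{minimize}\ \gamma\quad\text{subject to}\quad |A_iy|^2\le\gamma,\quad \ell_k(y)\ge0,\quad \pi y=\beta .$$

There is at least one ball constraint, since otherwise $Y$ is a cone and (2) fails. If $(y,\gamma)$ is feasible and $\gamma'>\gamma$, then $y/\sqrt{\gamma'}\in Y$ by homogeneity, and (2) gives $\gamma'\ge|\beta|^2$. By (3), a maximizer in (2), multiplied by $|\beta|$, is feasible with $\gamma=|\beta|^2$. Thus the value is $|\beta|^2\in E$, and it is attained.

Apply Lemma 2. The set $J$ contains a ball constraint, since otherwise $\gamma$ would be unrestricted in the reduced problem. So $|\beta|^2$ is a sum of $d$ squares in $F$.

Apply Result 1 to the form $X_1^2+\dots+X_d^2-|\beta|^2X_0^2$. It has a nontrivial zero over $E$, and $X_0\ne0$ there because $E\subset\mathbb R$. Hence $\beta_1^2+\dots+\beta_N^2$ is a sum of $d$ squares in $E$. The $\beta_k$ are algebraically independent over $E_0$, so Result 2 gives $d\ge N$. ∎

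## The construction

THEOREM 2. *For every $j\ge0$ there is a Problem R of type $2^j+1$ whose minimum is attained and equals $|\beta|$ for every $\beta\in\mathbb R^{2^{j+1}}$.*

The case $j=0$ is trivial. In the rest of this section, $h=2^j\ge2$ and $N=2h$.

Let $\mathcal L$ be the Euclidean space of linear forms in $x\in\mathbb R^N$, and put $q=|x|^2$. A product of vector spaces of rational functions means the real span of the products of their elements. For a nonzero subspace $\mathcal U\subset\mathcal L$, let $q_{\mathcal U}$ be the sum of the squares of an orthonormal basis, and put

$$\mathcal R(\mathcal U)=\mathcal U\,\mathcal U/q_{\mathcal U}.$$

This space contains $1$. A *reflection space* on given orthonormal forms is a finite product of spaces $\mathcal R(\mathcal U)$, each $\mathcal U$ being spanned by some of these forms. Repetitions are allowed, and the empty product is $\mathbb R$.

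A matrix $O$ of rational functions is called orthogonal if $O^\top O=I$. We use two facts about $e\times e$ matrices.

(F1) If the entries of two sets of matrices span $\mathcal X$ and $\mathcal X'$, then the entries of the products $XOX'$, with $O$ constant and orthogonal, span $\mathcal X\mathcal X'$. This holds because the constant orthogonal matrices span all real matrices.

(F2) A product of spaces $\mathcal R(\mathcal U)$ with $\dim\mathcal U\le e$ is the span of the entries of a set of orthogonal matrices. For one factor, take $I$ and $I-2vv^\top/q_{\mathcal U}$, where $v$ lists an orthonormal basis of $\mathcal U$ followed by zeros. For several factors, use (F1).

The next lemma is Pfister's doubling construction, with control of the span of the entries.

LEMMA 3. *Let $e$ be a power of two and let $a_1,\dots,a_{e-1}$ be orthonormal forms. There are a reflection space $\mathcal A$ on these forms and a set of pairs $(G,Z)$ of $e\times e$ matrices such that, for an indeterminate $\xi$,*

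$$(\xi G+Z)^\top(\xi G+Z)=(a_1^2+\dots+a_{e-1}^2+\xi^2)I. \tag{5}$$

*The entries of the matrices $G$ span $\mathcal A$, and those of the matrices $Z$ lie in $\langle a_1,\dots,a_{e-1}\rangle\mathcal A$.*

Proof. Identity (5) is preserved on changing the sign of $Z$, and on multiplying $G$ and $Z$ on the same side by an orthogonal matrix. For $e=1$, take $G=1$ and $Z=0$.

Assume the lemma for $e$, and let $a_1,\dots,a_{2e-1}$ be given. Put $\mathcal U=\langle a_1,\dots,a_e\rangle$ and $\alpha=q_{\mathcal U}$.

For each $i\le e$, apply the hypothesis to $a_1,\dots,a_e$ with $a_i$ omitted, obtaining a space $\mathcal A_i$. The entries of the matrices $a_iG\pm Z$ lie in $\mathcal U\mathcal A_i$, and their span contains $a_i\mathcal A_i$. Using (F1) and (F2), multiply these matrices by orthogonal matrices whose entries span $\prod_{k\ne i}\mathcal A_k$.

Taking all $i$ together gives a set $\mathfrak X$ of matrices with $X^\top X=\alpha I$. Their entries span exactly $\mathcal U\mathcal A'$, where $\mathcal A'=\mathcal A_1\cdots\mathcal A_e$. We may suppose $\mathfrak X$ closed under multiplication on either side by constant orthogonal matrices.

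Next apply the hypothesis to $a_{e+1},\dots,a_{2e-1}$, obtaining $\mathcal A''$ and pairs $(G'',Z'')$. For $\Theta=\xi G''+Z''$ and $X,X'\in\mathfrak X$, define $G$ and $Z$ by

$$\xi G+Z=\begin{pmatrix}\Theta&X\\ X'&-X'\Theta^\top X/\alpha\end{pmatrix}.$$

Block multiplication verifies (5), with $2e$ in place of $e$. Put $\mathcal A=\mathcal A''\mathcal A'\mathcal A'\mathcal R(\mathcal U)$. The matrix $G$ has diagonal blocks $G''$ and $-X'G''^\top X/\alpha$. By (F1), the entries of the second blocks span $\mathcal A$. Since every reflection space contains $1$, the entries of $G''$ lie in $\mathcal A$, and those of all four blocks of $Z$ lie in $\langle a_1,\dots,a_{2e-1}\rangle\mathcal A$. ∎

Fix a unit vector $t$, and let $\mathcal L_0$ be the space of linear forms vanishing at $t$. The next lemma is an elementary relative of a theorem of Conca and Herzog [4] on products of ideals of linear forms.

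LEMMA 4. *If $\mathcal U_1,\dots,\mathcal U_l$ are subspaces of $\mathcal L$, none contained in $\mathcal L_0$, then $\mathcal L_0\mathcal U_1\cdots\mathcal U_l$ has codimension one in $\mathcal L\,\mathcal U_1\cdots\mathcal U_l$.*

Proof. Choose $f_i\in\mathcal U_i$ and $f_0\in\mathcal L$, all with value $1$ at $t$. Consider a product $\ell_0\ell_1\cdots\ell_l$ with $\ell_0\in\mathcal L$ and $\ell_i\in\mathcal U_i$. Modulo the smaller space, the factor taken from $\mathcal L$ may be replaced by any form with the same value at $t$.

Replace $\ell_0$ by $\ell_0(t)f_1$. Now regard $f_1$ as the factor from $\mathcal U_1$ and $\ell_1$ as the factor from $\mathcal L$, and repeat. The product is found to be congruent to a multiple of $f_0f_1\cdots f_l$. This last product is not in the smaller space, since it does not vanish at $t$. ∎

A *frame* is an orthonormal basis $(a_1,\dots,a_h,b_1,\dots,b_h)$ of $\mathcal L$ with $a_i(t)\ne0$ and $b_i(t)=0$ for all $i$. We regard $a$ and $b$ as column vectors. Let $\mathcal H$ be the space of quadratic forms of trace zero that vanish at $t$.

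LEMMA 5. *There is a finite set of frames such that:*

*(a) the products $a_hb_k$ span $\mathcal H$;*

*(b) the forms $|b|^2$ span $\mathcal L_0\mathcal L_0$, and $q_{\mathcal L_0}$ is a combination of them with all coefficients positive.*

Proof. Every orthonormal $h$-tuple $b$ in $\mathcal L_0$ extends to a frame, and the admissible choices of $a$ are dense among the orthonormal bases of the orthogonal complement.

Since $2h-2\ge h$, any two orthonormal forms $\ell\in\mathcal L$ and $\ell'\in\mathcal L_0$ are therefore a limit of pairs $a_h,b_1$. The products $\ell\ell'$ span $\mathcal H$, so finitely many frames suffice for (a).

Since $\dim\mathcal L_0>h$, the differences of the forms $|b|^2$ include $v^2-v'^2$ for all orthonormal $v,v'\in\mathcal L_0$. Together with one form $|b|^2$, these span $\mathcal L_0\mathcal L_0$. Again finitely many frames suffice.

Finally, extend the tuple $b$ of each frame chosen so far to an orthonormal basis of $\mathcal L_0$, and add a frame for every $h$-element subset of that basis. The sum of $|b|^2$ over each such family is a positive multiple of $q_{\mathcal L_0}$. ∎

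Proof of Theorem 2.

*Step 1: a space of functions.* For each frame of Lemma 5, apply Lemma 3 to $a_1,\dots,a_{h-1}$. Let $\mathcal A$ be the product of the resulting spaces. If $h\ge4$, include one more factor $\mathcal R(\mathcal U_0)$, where $\mathcal U_0=\langle a_1,a_2,a_3\rangle$ comes from one of the frames. If $h=2$, then $\mathcal A=\mathbb R$. No denominator vanishes at $t$.

By (F1) and (F2), each frame now has a set of pairs $(G,Z)$ satisfying (5) with $e=h$, for which the entries of the $G$ span $\mathcal A$ and those of the $Z$ lie in $\mathcal L\mathcal A$. We take this set closed under change of sign of $Z$ and under right multiplication by constant orthogonal matrices. Put

$$\mathcal W_0=\mathcal L\mathcal L/q,\qquad \mathcal W=\mathcal L\mathcal L\mathcal A/q .$$

These are finite-dimensional spaces of functions homogeneous of degree zero, and $1\in\mathcal W_0\subset\mathcal W$.

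For a unit vector $\tau$ near $t$, let $\mathcal W(\tau)$ consist of the elements of $\mathcal W$ that vanish at $\tau$ together with their gradients. The space $\mathcal W_0$ already realizes every value and every gradient orthogonal to $\tau$. Hence $\mathcal W(\tau)$ has codimension $N$, and

$$\mathcal W=\mathcal W_0+\mathcal W(t),\qquad \mathcal W_0\cap\mathcal W(t)=\mathcal L_0\mathcal L_0/q. \tag{6}$$

Call $u\in\mathcal W^{h+1}$ a *sphere map* if $u\cdot u=1$. Its *slack* at $\tau$ is

$$\sigma_u(\tau)=1-u(\tau)\cdot u=\tfrac12|u-u(\tau)|^2\in\mathcal W(\tau).$$

By (5), each frame and each of its pairs give a sphere map

$$u=\frac1q\Big(2(a_hG+Z)b,\ \ |a|^2-|b|^2\Big),\qquad\text{with}\quad \sigma_u(t)=\frac{2|b|^2}{q}. \tag{7}$$

Let $\omega(x)=t-2(t\cdot x)x/q$ be the reflection of $t$ in the hyperplane $x^\perp$. Its coordinates lie in $\mathcal W_0$. It maps onto the unit sphere, and it carries each neighbourhood of $t$ onto a neighbourhood of $-t$ in the sphere. Put

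$$\eta_\tau=1-\omega(\tau)\cdot\omega\in\mathcal W(\tau),\qquad\text{so that}\quad \eta_t=2q_{\mathcal L_0}/q .$$

*Step 2: $\eta_t$ is interior, in $\mathcal W(t)$, to the convex cone generated by the slacks at $t$.* If not, there is a nonzero linear functional $\Lambda$ on $\mathcal W(t)$ which is nonnegative on all these slacks and has $\Lambda(\eta_t)\le0$.

By (7) and Lemma 5(b), $\Lambda$ vanishes on $\mathcal L_0\mathcal L_0/q$. By (6), it extends to a functional on $\mathcal W$ that vanishes on $\mathcal W_0$. We apply it to vectors coordinatewise.

Fix a frame, a pair $(G,Z)$ and an index $k$. In (7), keep $G$ and $Z$ unchanged, and replace $a_h$ and $b_k$ by

$$a_h\cos\theta-b_k\sin\theta\qquad\text{and}\qquad a_h\sin\theta+b_k\cos\theta .$$

By (5), the result is again a sphere map $u_\theta$. Its last coordinate lies in $\mathcal W_0$. Let $I_\theta$ be the vector of its first $h$ coordinates. Then

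$$0\le\Lambda(\sigma_{u_\theta}(t))=-I_\theta(t)\cdot\Lambda(I_\theta)=-2\theta\,a_h(t)\,g_k\cdot\Lambda(I_0)+O(\theta^2),$$

where $g_k$ is the $k$th column of the orthogonal matrix $(a_hG+Z)(t)$. Since $\theta$ can have either sign and $a_h(t)\ne0$, we get $g_k\cdot\Lambda(I_0)=0$ for every $k$. Thus $\Lambda(I_0)=0$.

Adding the same equation for $(G,-Z)$ gives $\Lambda(a_hGb/q)=0$. Replacing $G$ by $GO$, for all constant orthogonal $O$, shows that $\Lambda$ vanishes on $a_hb_k\mathcal A/q$ for every $k$. By Lemma 5(a),

$$\Lambda(\mathcal H\mathcal A/q)=0. \tag{8}$$

If $h=2$, then $\mathcal W=\mathcal W_0$ and $\Lambda=0$ already. Let $h\ge4$. Choose an orthonormal basis $v_0,v_1,v_2$ of $\mathcal U_0$ with $v_1,v_2\in\mathcal L_0$. Then $\mathcal L_0\mathcal L=\mathcal H+\mathbb Rv_1^2$. Given $k,l\in\{0,1,2\}$, choose $i\in\{1,2\}$ with $i\ne k$. We have

$$v_1^2v_kv_l=(v_1^2-v_i^2)v_kv_l+(v_iv_k)(v_iv_l)\in\mathcal H\,\mathcal U_0\,\mathcal U_0 .$$

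Since $\mathcal R(\mathcal U_0)$ is a factor of $\mathcal A$, it follows that $\mathcal H\mathcal A=\mathcal L_0\mathcal L\mathcal A$.

By Lemma 4, applied after clearing the common denominator, $\mathcal L_0\mathcal L\mathcal A/q$ has codimension one in $\mathcal W$. It does not contain $1$, because its elements vanish at $t$. So (8) and $\Lambda(1)=0$ give $\Lambda=0$, a contradiction.

*Step 3: the program.* By Step 2, there are finitely many sphere maps $u_i$ whose slacks at $t$ span $\mathcal W(t)$ and have $\eta_t$ as a combination with positive coefficients. The slacks and $\eta_\tau$ vary continuously with $\tau$, and $\dim\mathcal W(\tau)$ is constant. So for all unit $\tau$ near $t$,

$$1-\omega(\tau)\cdot\omega=\sum_i\lambda_i(\tau)\big(1-u_i(\tau)\cdot u_i\big),\qquad\lambda_i(\tau)>0. \tag{9}$$

Consider the following problem in $z_0\in\mathbb R$ and $z_i\in\mathbb R^{h+1}$:

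$$\text{minimize}\quad\sum_i|z_i|-z_0\qquad\text{subject to}\quad\sum_iz_i\cdot u_i-z_0=\beta\cdot\omega\ \text{ in }\mathcal W. \tag{10}$$

The constraint is a finite system of linear equations, so (10) is a Problem R of type $h+1$.

Evaluate the constraint at any $x$ where the denominators are nonzero. This shows that the objective is at least $\beta\cdot\omega(x)$. These points $\omega(x)$ are dense in the sphere, so the objective is at least $|\beta|$.

For $\beta=\omega(\tau)$ with $\tau$ near $t$, (9) shows that $z_i=\lambda_i(\tau)u_i(\tau)$ and $z_0=\sum_i\lambda_i(\tau)-1$ are feasible, with objective $1$. Thus (10) attains the value $|\beta|$ throughout an open cone $\Omega$ containing $-t$.

Choose finitely many rotations $O_k$ such that the cones $O_k\Omega$ cover $\mathbb R^N\setminus\{0\}$. Take one copy of (10) for each $k$, with its parameter $\beta^k$ now a variable. Add the objectives, and impose $\sum_kO_k\beta^k=\beta$. The objective is at least $\sum_k|\beta^k|\ge|\beta|$, and equality is attained by using a single copy. ∎

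## The least rank

THEOREM 3. *Let $2^j<n\le2^{j+1}$.*

*(i) Suppose that the value $\varphi$ of a Problem P is finite on $\mathbb C^n$ and that $\varphi(\beta)/|\beta|\to1$ as $|\beta|\to\infty$. Then its rank is at least $2^j+1$, and at least $n$ if $p=0$. When $M=\{0\}$ and $b^0=0$, these bounds already follow if $\varphi(\beta)=|\beta|$ on a nonempty open set.*

*(ii) There is a Problem P of rank at most $2^j+1$, and one of rank $n$ with $p=0$, each having $M=\{0\}$ and $b^0=0$, whose minimum is attained and equals $|\beta|$ for every $\beta$.*

Proof. (i) Let $\rho$ be the rank. If $M=\{0\}$ and $b^0=0$, apply Lemma 1 and Theorem 1 with $N=2n$ and $d=2\rho$. This gives $2\rho\ge2^{j+1}+1$, so that $\rho\ge2^j+1$. If $p=0$, it gives $2\rho\ge2n$.

In general, let $\psi(b)$ be the infimum of the objective subject to $Az-b\in S$ and $z\in T$. Let $\Gamma=AT-S$ be the closed cone on which this problem is feasible. The objective is Lipschitz, so Hoffman's bound [7] gives a constant $\mu$ with

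$$\psi(b')\le\psi(b)+\mu|b-b'|\qquad(b,b'\in\Gamma).$$

For $s>0$, the value $\varphi(s\beta)$ is the infimum of $\psi(b^0+sB\beta-m)$ over those $m\in M$ for which the argument lies in $\Gamma$. Such $m$ exist for every $s$. Dividing the argument by $s$ and letting $s\to\infty$ shows that $B\beta\in\Gamma$. Since $\psi$ is positively homogeneous,

$$|\varphi(s\beta)-s\,\psi(B\beta)|\le\mu\max_{m\in M}|b^0-m| .$$

Therefore $\psi(B\beta)=|\beta|$ for every $\beta\neq0$, and the first case applies.

(ii) Theorem 2 gives a problem of type $2^{j+1}+1$ for the norm of $\mathbb R^{2^{j+2}}$. Restrict its parameter to $\mathbb R^{2n}$ and write it as a Problem P, of rank at most $2^j+1$. For the second problem, minimize $|z|$ subject to $z=\beta$. ∎

THEOREM 4. *For $\rho\ge1$, let $\mathcal V_\rho$ be the class of optimal value functions of all Problems P of rank at most $\rho$, with parameters of any dimension. Then $\mathcal V_\rho=\mathcal V_{\rho'}$ if and only if $\lceil\log_2\rho\rceil=\lceil\log_2\rho'\rceil$. If $p=0$ is required, the corresponding classes increase strictly with $\rho$.*

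Proof. Suppose that $2^j<\rho<\rho'\le2^{j+1}$. Each term of a problem of rank at most $\rho'$ is $|C^iz|$ for a linear map $C^i$ into $\mathbb C^{\rho'}$. Replace it by a copy of the first problem of Theorem 3(ii), with parameter $C^iz$. The value is unchanged, and the rank becomes at most $2^j+1\le\rho$.

If instead $\rho\le2^j<\rho'\le2^{j+1}$, the norm of $\mathbb C^{\rho'}$ lies in $\mathcal V_{\rho'}$ but not in $\mathcal V_\rho$, by Theorem 3. The last assertion follows in the same way from the norm of $\mathbb C^{\rho+1}$. ∎

## Special cases

If all $Q^i$ have rank at most one, the objective is a linear function plus a sum of moduli. Theorem 3 shows that no such problem has value $(|\beta_1|^2+|\beta_2|^2)^{1/2}$ throughout $\mathbb C^2$, whatever $M$ may be. For $n=3,4$ the least rank is $3$; for $5\le n\le8$ it is $5$; and for $9\le n\le16$ it is $9$.

Let $2^j<N\le2^{j+1}$. The unit ball of $\mathbb R^N$ is a linear image of a set of type $d$ if and only if $d\ge2^j+1$. Necessity is Theorem 1. For sufficiency, take the set (1) belonging to the problem of Theorem 2, with its parameter restricted to $\mathbb R^N$. By Lemma 1, its image under $(v,w)\mapsto B^\top v$ is convex, lies in the ball, and contains every unit vector. In particular, the three-dimensional ball is not a projection of an affine section of any finite product of discs, whereas the four-dimensional ball can be built from three-dimensional ones.

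If $M$, rather than $K$, is a sum of hermitian ellipsoids of rank at most $\rho$, the feasible set of the primal problem of [9] is a linear image of a set of type $2\rho$. Conversely, every set of type $2\rho$ is such a feasible set, with $T$ the real vectors and $M$ a product of balls of $\mathbb C^\rho$. Hence, for $2^j<n\le2^{j+1}$, the unit ball of $\mathbb C^n$ is a linear image of such a feasible set if and only if $\rho\ge2^j+1$.

Finally, the unit ball of a quotient of a subspace of a finite $\ell_\infty$-sum of Euclidean spaces is a linear image of a homogeneous set. By Theorem 1(ii), Euclidean $N$-space, $N\ge2$, is not isometric to such a quotient if all the summands have dimension less than $N$. By duality, the same holds for finite $\ell_1$-sums.

## References

[1] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization", *SIAM J. Appl. Algebra Geom.* 3 (2019), 128-151.

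[2] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", *Math. Oper. Res.* 26 (2001), 193-205.

[3] J.W.S. Cassels, "On the representation of rational functions as sums of squares", *Acta Arith.* 9 (1964), 79-82.

[4] A. Conca and J. Herzog, "Castelnuovo-Mumford regularity of products of ideals", *Collect. Math.* 54 (2003), 137-152.

[5] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone", *Math. Program.* 175 (2019), 109-118.

[6] J. Gouveia, P.A. Parrilo and R.R. Thomas, "Lifts of convex sets and cone factorizations", *Math. Oper. Res.* 38 (2013), 248-264.

[7] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards* 49 (1952), 263-265.

[8] T.Y. Lam, *Introduction to quadratic forms over fields* (Graduate Studies in Mathematics 67, American Mathematical Society, Providence, 2005).

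[9] D.G. Mahajan and M.N. Vartak, "Duality for generalized problems in complex programming", *Bull. Austral. Math. Soc.* (1976), 11-22, doi:10.1017/S0004972700024825.

[10] B. Mond, "Nonlinear complex programming", *J. Math. Anal. Appl.* 43 (1973), 633-641.

[11] A. Pfister, "Zur Darstellung von −1 als Summe von Quadraten in einem Körper", *J. London Math. Soc.* 40 (1965), 159-165.

[12] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[13] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces", *SIAM J. Optim.* 30 (2020), 1033-1047.

[14] C. Scheiderer, "Smooth hyperbolicity cones are second-order cone representable", arXiv:2509.17121.

[15] R. Wood, "Polynomial maps from spheres to spheres", *Invent. Math.* 5 (1968), 163-168.
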